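\documentclass[journal,draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}{Algorithm}
\newtheorem*{remark}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}

\begin{document}

\title{On Nonlinear Solvability of Multicast Networks with Few Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multicast network with $N$ receivers has a scalar linear solution over every field with at least $N$ elements. One may expect that, once nonlinear codes are admitted, every alphabet that is large compared with $N$ suffices too. This paper refutes that expectation and determines, up to a square, how many receivers an alphabet is guaranteed to serve. Let $q(n)$ be the smallest of the prime powers in the factorization of $n$. A product of linear codes solves every multicast network with at most $q(n)$ receivers over an alphabet of size $n$. We construct a multicast network with at most $2q(n)^2+4$ receivers which meets the max-flow condition and has \emph{no} solution, linear or nonlinear, over this alphabet. In particular, for \emph{every} $n\equiv 2 \pmod 4$, some network with $12$ receivers is unsolvable over $n$ symbols. The networks depend on an upper bound for $n$, and their source dimension grows with this bound.
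\end{abstract}

\begin{IEEEkeywords}
Multicast networks, nonlinear network coding, alphabet size, direct sum, Latin squares.
\end{IEEEkeywords}

\section{Introduction}

The basic guarantee of linear network coding (LNC) \cite{LYC,KM} does not depend on the topology of the network. If each of $N$ receivers has enough max-flow from the source, then a scalar linear solution exists over GF($q$) for every prime power $q\geq N$ \cite{Jaggi}. The numbers of nodes and of source symbols play no part.

Below this threshold, a larger alphabet may be worse than a smaller one \cite{SunField,SunBase}, and vector LNC may do better than scalar LNC \cite{SunVector,EW,Cai}. Sun, Yang, Long, Yin and Li \cite{SunVector} showed that a long Swirl Network is vector linearly solvable over GF(2)$^{13}$ though not scalar linearly solvable over GF($2^{13}$), and that it is vector linearly solvable over GF(2)$^4$ but not over GF(2)$^5$. They set these findings against the folklore that enlarging the alphabet makes a multicast network easier to solve. All such examples necessarily have more receivers than the failing alphabet has symbols. They leave untouched the following form of the folklore.
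\begin{itemize}
\item For every $N$, all multicast networks with $N$ receivers are solvable, possibly by nonlinear codes, over every alphabet that is large enough in terms of $N$.
\end{itemize}

Design theory gives good reason to believe this. Write $q(n)$ for the smallest of the factors $p_j^{e_j}$ in the prime factorization $n=\prod_j p_j^{e_j}$. A solution of a combination network with two source symbols is a set of mutually orthogonal Latin squares \cite{DFZ}. Euler conjectured that no orthogonal pair exists for $n\equiv2\pmod 4$, and MacNeish \cite{MacNeish} conjectured that the $q(n)-1$ squares obtained from products of fields cannot be exceeded. Both were wrong. An orthogonal pair exists for every $n\neq2,6$ \cite{BSP}, and the number of mutually orthogonal squares tends to infinity with $n$ \cite{CES}. Accordingly, the $(4,2)$-combination network of Dougherty, Freiling and Zeger \cite{DFZ} fails only at the sizes $2$ and $6$. There are solvable non-multicast networks that fail at infinitely many sizes (see, e.g., \cite{CZ}), but they rely on demands that force equations among the coding functions. Multicast demands only ask that certain maps be invertible.

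We show that the statement above is false, and that the quantity singled out by MacNeish is the right one for networks. Let $N^*(n)$ be the largest $N$ such that every multicast network with at most $N$ receivers has a solution over an alphabet of size $n$.

\begin{theorem}\label{thm:main}
For every $n\geq2$,
\[
q(n)\ \leq\ N^*(n)\ \leq\ 2q(n)^2+3 .
\]
\end{theorem}

The lower bound is immediate from \cite{Jaggi}, and our contribution is the upper bound. Combination networks give $N^*(n)<\binom{n+2}{2}$ \cite{LL,FRT}. Theorem \ref{thm:main} replaces $n$ by $q(n)$ in this estimate, at the cost of a constant factor. We know of no earlier result showing that $N^*(n)$ fails to tend to infinity. The theorem and its proof have several implications.
\begin{itemize}
\item For every $n_0$, there is a multicast network with $12$ receivers that is scalar linearly solvable over every field of size at least $13$, but has no solution of any kind for any size $n\leq n_0$ with $n\equiv2\pmod4$.
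\item Enlarging an alphabet by a coprime factor, however large, cannot raise the guarantee beyond order $q(n)^2$. The direct sum of linear solutions is optimal, up to a square, among all codes.
\item The alphabet sizes that serve all networks with $N$ receivers have density of order $1/\log N$.
\end{itemize}

Our starting point is the mechanism behind the Swirl Network \cite{SunField,SunBase,SunVector}: a long product of sets of coefficients eventually stops growing, and then a subgroup appears. The Swirl Network spends one receiver on each product. We let additional source symbols select among the products, so that a few receivers control all of them. The proof then has two parts. In the first part, we show that a certain local circuit must behave nonlinearly ``modulo $p$'', because otherwise it would carry a $p$-group of symmetries too large to act freely on $n$ symbols. The count of subgroups used there is modeled on the bounds for translation nets \cite{Jungnickel}. In the second part, we show by a divisibility argument that no downstream coding can undo this behavior when it affects many outputs at once.

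Section II fixes the model. Section III constructs the networks, Section IV proves that they are unsolvable, and Section V concludes. Two routine proofs are in the Appendix.

\section{Preliminaries}

\subsection{Mathematical Model for Codes over Arbitrary Alphabets}

A \emph{multicast network} is a finite directed acyclic multigraph with a source $s$ and a set of receivers. The out-degree $\omega$ of $s$ is the \emph{source dimension}, and every receiver is required to be reachable from $s$ by $\omega$ edge-disjoint paths.

Let $A$ be an alphabet of size $n$, one of whose symbols is called $0$. A \emph{code} over $A$ puts one symbol on every edge. This symbol is an arbitrary function of the symbols entering the tail of the edge, or of the message in $A^\omega$ if the tail is $s$. The code is a \emph{solution} if the symbols entering each receiver determine the message. In a solution, the $\omega$ symbols leaving $s$ are a bijective image of the message, so we take them to be the message. We may also assume that a node of in-degree one forwards its symbol unchanged.

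\begin{proposition}\label{prop:product}
Every multicast network with at most $q(n)$ receivers has a solution over an alphabet of size $n$.
\end{proposition}
\begin{proof}
By \cite{Jaggi}, there is a scalar linear solution over each field GF($p_j^{e_j}$). Use these solutions side by side on the product of the fields.
\end{proof}

\begin{remark}
A direct sum is a solution only if every summand is one, because its transfer matrices are block diagonal. (The contrary assertion in \cite[Sec.~III-C]{SunVector} overlooks that two of the matrices $\mathbf{B}_{jk}$ used there have a singular difference when they share an index. We do not use that part of \cite{SunVector}.) A small factor of $n$ can therefore be overcome only by mixing it with the other factors, as is done in \cite{BSP,CES}.
\end{remark}

\subsection{A Class of Networks Built from Circuits}

A \emph{circuit} is a list of \emph{signals}, each of which is an \emph{input} or a \emph{gate}. A gate reads one or two distinct earlier signals, its \emph{arguments}, together with a private symbol, its \emph{key}. The source symbols are the inputs and the keys. Thus $\omega$ equals the number of signals.

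To turn a circuit into a network, send every source symbol from $s$ to a relay node of its own. Represent every gate by a coding node, which is fed by the relays of its arguments and of its key, and which has a single outgoing edge leading to a new relay. A receiver is connected from $\omega$ relays, and is said to \emph{observe} the corresponding signals and keys. A solution is then a choice of a function at every gate such that the observation of each receiver is a bijective function of the source symbols.

\section{A Family of Multicast Networks with Few Receivers}

Fix a prime power $q=p^e$ and an integer $n_0\geq2$. Put
\[
h=e+1,\qquad m=\frac{pq-1}{p-1}+1 .
\]
Then $m\leq 2q$, because $(p-2)(q-1)\geq0$.

\subsection{The Construction}

We use three building blocks. A \emph{buffer} is a chain of $n_0!$ one-argument gates, and its last gate is called a \emph{line}. A \emph{mixer} is a set of $m$ gates with the same two arguments. Gates outside mixers are \emph{ordinary}. Finally, let a circuit with $M$ designated outputs be given. Its \emph{stack} of depth $d$ consists of $2^d$ copies of it, with the same inputs and separate keys, and of $M$ complete binary trees of two-argument gates. The leaves of the $j$-th tree are the $j$-th outputs of the copies, taken in the same order for every $j$. Each internal \emph{position} of the binary tree thus holds $M$ gates, one from each tree.

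\begin{algorithm}\label{alg}
Construct a network $\mathcal{N}(q,n_0)$ as follows. The integer $B$ is specified in (\ref{eq:B}) below.
\begin{enumerate}
\item A \emph{seed} has $h$ inputs. Pass input $1$ through a buffer to get a line of level $1$. For $1\leq j<h$ and each line $u$ of level $j$, pass input $j+1$ through a new buffer to get an auxiliary line $v$, and apply a mixer to $u$ and $v$. Pass each gate of this mixer through a new buffer to get $m$ lines of level $j+1$. The outputs of the seed are all its lines, including the auxiliary ones. Let $M_0$ be their number.
\item A \emph{cell} is the stack of the seed of depth $M_0n_0^{n_0^h}$. Its outputs are \emph{all} the gates of its $M_0$ trees. Let $M$ be their number.
\item Put $k=BM$. The inputs of the whole circuit are $x_{ir}$, $1\leq i\leq h$, $1\leq r\leq k$, and those with first index $i$ form \emph{group} $i$. A \emph{bundle} contains one cell on $(x_{1r_1},\ldots,x_{hr_h})$ for every tuple $(r_1,\ldots,r_h)$. For $1\leq j\leq M$, a binary tree of two-argument gates combines the $j$-th outputs of these cells into the $j$-th output of the bundle.
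\item A \emph{block} is the stack of the bundle of depth $Mn_0^{n_0^{hk}}$. Its outputs are the top gates of its $M$ trees.
\item Take $B$ blocks and number their outputs from $1$ to $k$. Combine output $r$ successively with $x_{1r},\ldots,x_{hr}$ by $h$ two-argument gates. The last of these gates is \emph{root} $r$.
\item Deliver each input to the places where it is used through a binary tree of one-argument gates. Every signal is now an argument of at most two ordinary gates. Call $(u,v)$ an \emph{arc} if $u$ is an argument of an ordinary gate $v$. Insert a one-argument gate directly after every ordinary two-argument gate, and then subdivide every arc by one more one-argument gate. The arcs now form a bipartite graph of maximum degree at most $3$. By K\H{o}nig's theorem, color them with three colors so that arcs with a common end differ in color.
\item Add the following receivers.
\begin{enumerate}
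\item One receiver observes all signals.
\item For each color, one receiver observes all signals except the tails of the arcs of that color, and the keys of the heads of these arcs.
\item For each $1\leq l<l'\leq m$, one receiver observes all signals except the arguments of the mixers, and the keys of gates $l$ and $l'$ of every mixer.
\item For each $1\leq i\leq h$, one receiver observes the $k$ roots, all keys, and all inputs outside group $i$. \hfill$\blacksquare$
\end{enumerate}
\end{enumerate}
\end{algorithm}

The number $M$ does not depend on $B$. We can therefore choose $B$ so large that, for all $2\leq n\leq n_0$,
\begin{equation}\label{eq:B}
n\left(1+\frac{\ln(BMn^2)}{\delta}\right)\leq\frac{\varepsilon B}{2},
\qquad\text{where }\ \varepsilon=\frac1{hn^2},\quad
\delta=\left(\frac{\varepsilon}{2Mn^n}\right)^{n}.
\end{equation}
The number of receivers does not depend on $n_0$. It equals
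\begin{equation}\label{eq:count}
\binom m2+e+5\ \leq\ 2q^2+4 .
\end{equation}

\begin{theorem}\label{thm:unsolvable}
The network $\mathcal{N}(q,n_0)$ has no solution over any alphabet whose size $n\leq n_0$ is divisible by $p$ but not by $pq$.
\end{theorem}

\subsection{Conditions Imposed by the Receivers}

\begin{lemma}\label{lem:receivers}
Every receiver of $\mathcal{N}(q,n_0)$ has max-flow $\omega$. Every solution has the following properties.
\begin{itemize}
\item[(C1)] With its arguments fixed, every gate is a bijective function of its key.
\item[(C2)] Every ordinary gate is a bijective function of each argument, when its key and its other argument (if any) are fixed.
\item[(C3)] With their keys fixed, any two gates of a mixer form a bijection $A^2\to A^2$.
\item[(C4)] With all keys and all inputs outside one group fixed, the $k$ roots form a bijective function of that group.
\end{itemize}
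\end{lemma}
\begin{proof}
See Appendix \ref{app:receivers}.
\end{proof}

\section{Unsolvability over Alphabets with a Small Factor}

Throughout Sections IV-A to IV-C, assume that $\mathcal{N}(q,n_0)$ has a solution over $A$, where $n=|A|$ is as in Theorem \ref{thm:unsolvable}. We shall derive a contradiction.

\subsection{Algebraic Structure in an Arbitrary Solution}

By (C2), every choice of keys makes a buffer act as a permutation of $A$. Gates inserted into a buffer in Step 6 count as part of it.

\begin{lemma}\label{lem:buffer}
Some keys of a buffer, but not all, can be fixed so that the set of permutations realized by the remaining keys is invariant under left multiplication by a transitive permutation group.
\end{lemma}
\begin{proof}
Let $\Pi_j$ be the set of permutations realized by the first $j$ gates, $j\geq0$. The sizes $|\Pi_j|$ are nondecreasing and lie between $1$ and $n!$, so $|\Pi_{j+1}|=|\Pi_j|$ for some $j$. Let $g_c$ be the permutation applied by gate $j+1$ under key $c$. Then $g_c\Pi_j=\Pi_{j+1}$ for all $c$. Hence $\Pi_{j+1}$ is invariant under the group $G$ generated by the elements $g_cg_{c'}^{-1}$, which is transitive by (C1). Fix the keys of the later gates, and let $\beta$ be the permutation they apply. The set $\beta\Pi_{j+1}$ is invariant under $\beta G\beta^{-1}$.
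\end{proof}

Fix keys in every buffer according to Lemma \ref{lem:buffer}, and fix all keys outside the buffers arbitrarily. Call the remaining keys \emph{free}. The one-argument gates outside the buffers are now fixed permutations, which we absorb into the gates that follow them. For a signal $v$, let $Z_v$ be the set of functions of the inputs computed at $v$ as the free keys vary.

Let $w$ be a tree gate of a cell. It is a fixed function of the lines below it in its tree, and is bijective in each of them by (C2). These lines come from different seeds, so they depend on disjoint sets of free keys. The same holds for a tree gate of a bundle or a block, with cell outputs in place of lines. In both cases we write the value of the gate as $w(t;c)$, where $t$ is the value of one chosen line or cell output, and the \emph{context} $c$ lists the values of the others. Varying a single free key in the buffer of a line shows, by (C1) and (C2), that
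\begin{equation}\label{eq:latin}
\text{$Z_v$ contains $n$ functions that take $n$ distinct values at every input vector,}
\end{equation}
whenever $v$ is a line or a tree gate. In particular, at any given input vector, every context is realized by some choice of the free keys on which it depends.

Suppose that the tree gate $w$ applies the function $f$ to the arguments $u$ and $v$. Then $Z_w=f(Z_u,Z_v)$, with $f$ applied pointwise, and $|Z_w|\geq\max(|Z_u|,|Z_v|)$. We call $w$ \emph{saturated} if $|Z_w|=|Z_u|=|Z_v|$.

\begin{lemma}\label{lem:saturated}
Every cell and every block has a position at which all the gates are saturated.
\end{lemma}
\begin{proof}
Assign to each position, including the leaves, the sum of $|Z_v|$ over the signals $v$ at that position. This is a positive integer no larger than the depth of the stack. If some gate at a position is not saturated, then one of the two children has a strictly smaller sum. Start at the top and move to such a child for as long as possible. The walk must stop before it reaches a leaf.
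\end{proof}

We fix one such position in every cell and every block. For input vectors $\x,\y$, define two relations on $A$:
\begin{align*}
R_v(\x,\y)&=\{(z(\x),z(\y)):z\in Z_v\},\\
\theta_v(\x,\y)&=\{(z(\x),z'(\x)):z,z'\in Z_v,\ z(\y)=z'(\y)\}.
\end{align*}
The second relation records how far the keys can move the value at $\x$ while the value at $\y$ stays fixed. For a linear code it is the equality relation.

An equivalence relation $\alpha$ is \emph{uniform} if its classes have a common size, denoted by $|\alpha|$. It is \emph{compatible} with a relation $R$ if, for all $(t_1,t_2)$ and $(t_1',t_2')$ in $R$, we have $t_1\,\alpha\,t_1'$ exactly when $t_2\,\alpha\,t_2'$. If, in addition, both projections of $R$ are onto $A$, then $R$ induces a permutation of $A/\alpha$.

\begin{lemma}\label{lem:loop}
Let $w$ be a saturated gate.
\begin{enumerate}
\item[(a)] Each $\theta_w(\x,\y)$ is a uniform equivalence relation, and $|\theta_w(\x,\y)|=|\theta_w(\y,\x)|$.
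\item[(b)] There is a uniform equivalence relation $\nu$ on $A$ with $p\nmid|\nu|$ that is compatible with $R_w(\x,\y)$ whenever $p\nmid|\theta_w(\x,\y)|$.
\item[(c)] Let $E_{\x}$ be the operator that averages a real function on $Z_w$ over all $z$ with the same value $z(\x)$. These operators commute. Every function in the range of $E_{\x}E_{\y}$ depends only on the class of $z(\x)$ modulo $\theta_w(\x,\y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:loop}.
\end{proof}

\subsection{Every Cell Is Nonlinear Modulo $p$}

Consider a cell, an index $1\leq i\leq h$ and distinct symbols $a,b\in A$. Let $\x,\y\in A^h$ have $i$-th entries $a$ and $b$, respectively, and all other entries $0$. Call the triple $\gamma=(i,a,b)$ \emph{noisy} if $p$ divides $|\theta_w(\x,\y)|$ for some gate $w$ at the saturated position of the cell. Otherwise call it \emph{quiet}. By Lemma \ref{lem:loop}(a), this notion is symmetric in $a$ and $b$. For each $i$, the quiet triples therefore form a graph on $A$, the $i$-th \emph{quiet graph}.

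\begin{proposition}\label{prop:cell}
In every cell, some quiet graph has a connected component whose size is not divisible by $p$.
\end{proposition}
\begin{proof}
Suppose that all components of all quiet graphs have size divisible by $p$. Choose a seed below the saturated position. For a quiet triple $\gamma$, abbreviate $R_v(\x,\y)$ to $R_v(\gamma)$. Call an equivalence relation \emph{$v$-compatible} if it is compatible with $R_v(\gamma)$ for every quiet $\gamma$. Such relations are closed under intersection, so for each line $v$ of the seed there is a finest one, $\nu_v$.

\emph{Step 1: a group acts at every line.} Let $w$ be the saturated gate of the tree fed by the line $v$, and let $\nu$ be given by Lemma \ref{lem:loop}(b). Write $t\equiv t'$ if $w(t;c)\,\nu\,w(t';c)$ for all contexts $c$. We claim that $\equiv$ is $v$-compatible. Let $(t_1,t_2)$ and $(t_1',t_2')$ lie in $R_v(\gamma)$, with $t_1\equiv t_1'$. Given a context $c_2$, choose keys in the other seeds that realize it at $\y$, and let $c_1$ be the context they realize at $\x$. Both
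\[
\big(w(t_1;c_1),\,w(t_2;c_2)\big)\quad\text{and}\quad\big(w(t_1';c_1),\,w(t_2';c_2)\big)
\]
lie in $R_w(\gamma)$. Their first entries are $\nu$-equivalent, and hence so are their second entries. Thus $t_2\equiv t_2'$. The converse is symmetric, and the claim follows.

Since $w(\,\cdot\,;c)$ is a bijection, $\equiv$ refines a partition of $A$ into parts of size $|\nu|$, and so does $\nu_v$. By Lemma \ref{lem:buffer}, all the relations $R_v(\gamma)$ are invariant under one transitive group, acting on both entries. Therefore $\nu_v$ is invariant under this group, and is uniform. It follows that $|\nu_v|$ divides $|\nu|$, so
\begin{equation}\label{eq:prime}
p\nmid|\nu_v| .
\end{equation}
Let $H_v$ be the group generated by the permutations that the relations $R_v(\gamma)$ induce on $A/\nu_v$. It commutes with a transitive group, so it acts freely. In particular, $|H_v|$ divides $n$.

\emph{Step 2: buffered inputs.} Let $v$ be obtained by passing input $i$ through a buffer, and let $\beta$ be one of the permutations from this input to $v$. Then $(\beta(a),\beta(b))\in R_v(\gamma)$ for every quiet $\gamma=(i,a,b)$. The union of the classes in an orbit of $H_v$ is therefore the image under $\beta$ of a union of components of the $i$-th quiet graph. Its size $|H_v||\nu_v|$ is thus divisible by $p$. By (\ref{eq:prime}), $p$ divides $|H_v|$.

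\emph{Step 3: mixers.} Consider a mixer whose arguments are a line $u$ of level $j$ and an auxiliary line $v$. Let $w_1,\ldots,w_m$ be the lines that follow it. Let $\varphi_l:A^2\to A$ be its $l$-th gate, composed with one of the permutations realized by the next buffer. The lines $u$ and $v$ have disjoint sets of free keys, so $\varphi_l$ sends a pair from $R_u(\gamma)$ and a pair from $R_v(\gamma)$ to a pair in $R_{w_l}(\gamma)$. They also depend on different inputs, so for each $\gamma$ at least one of $R_u(\gamma)$ and $R_v(\gamma)$ is the equality relation.

For a fixed second argument, the pullback of $\nu_{w_l}$ under $\varphi_l$ is consequently $u$-compatible, and so contains $\nu_u$. The same holds with the arguments exchanged. Hence $\varphi_l$ induces a map
\[
\bar\varphi_l:\ A/\nu_u\times A/\nu_v\ \longrightarrow\ A/\nu_{w_l},
\]
which commutes with the action of each $\gamma$ and is onto by (C3). On the left side, the quiet triples generate the whole group $H_u\times H_v$, because each of them acts trivially on one factor. We obtain a homomorphism $\psi_l:H_u\times H_v\to H_{w_l}$.

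No element of order $p$ lies in the kernels of both $\psi_l$ and $\psi_{l'}$ when $l\neq l'$. Indeed, such an element would permute each fiber of $(\bar\varphi_l,\bar\varphi_{l'})$ without fixed points. But by (C3) a fiber has $|\nu_{w_l}||\nu_{w_{l'}}|/(|\nu_u||\nu_v|)$ elements, and this number is prime to $p$ by (\ref{eq:prime}).

\emph{Step 4: the group becomes too large.} We show by induction that, for $1\leq j\leq h$, some line $u$ of level $j$ has $p^j$ dividing $|H_u|$. Step 2 gives the case $j=1$. Let $u$ be such a line, with $j<h$, and consider its mixer. By Step 2 and Sylow's theorem, $H_u\times H_v$ has a subgroup $P$ of order $p^{j+1}\leq pq$. It contains at most $(pq-1)/(p-1)=m-1$ subgroups of order $p$. By Step 3, each of them lies in the kernel of at most one $\psi_l$. So some $\psi_l$ is injective on $P$, and $p^{j+1}$ divides $|H_{w_l}|$.

For $j=h$ we find that $pq$ divides $n$, contrary to our assumption on $n$.
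\end{proof}

\subsection{The Nonlinearity Cannot Be Undone}

Let $D_i$ be the set of the $n^k$ input vectors of the whole circuit that are $0$ outside group $i$. The next lemma is the only place where (C4) is used.

\begin{lemma}\label{lem:divisible}
Let $w_1,\ldots,w_g$ be gates at the saturated positions of $g$ different blocks. For each $l$, let $\eta_l$ be a probability distribution on $Z_{w_l}$ whose weights are integer multiples of $p/n$. Say that $\eta_l$ \emph{covers} the pair $(\x,\y)$ if, under $\eta_l$, the class of $z(\x)$ modulo $\theta_{w_l}(\x,\y)$ is uniformly distributed. Let $C$ be a proper subset of $D_i$ such that every pair in $C\times(D_i\setminus C)$ is covered by some $\eta_l$. Then $p$ divides $|C|$.
\end{lemma}
\begin{proof}
Fix all free keys except those in the bundles below the $g$ saturated positions. Different blocks have disjoint free keys, so every element $z=(z_1,\ldots,z_g)$ of $Z=Z_{w_1}\times\cdots\times Z_{w_g}$ is realized by some choice of the rest. By (C2), at each $\x\in D_i$ the root above $w_l$ is a fixed bijective function of $z_l(\x)$. Let $t_{l,\x}$ be the value of $z_l(\x)$ that makes this root $0$. Let $I_{\x}$ be the indicator function on $Z$ of the event that $z_l(\x)=t_{l,\x}$ for all $l$. By (C4),
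\[
\sum_{\x\in D_i}I_{\x}(z)=n^{k-g}\qquad\text{for all }z\in Z .
\]
The integer-valued function $F=\sum_{\x\in C}I_{\x}$ is therefore also equal to $n^{k-g}-\sum_{\y\in D_i\setminus C}I_{\y}$.

Let $E_{\x}$ now denote the tensor product of the $g$ operators from Lemma \ref{lem:loop}(c). These are commuting projections, and $E_{\x}$ fixes $I_{\x}$ and the constants. The two expressions for $F$ show that it is fixed by each of
\[
1-\prod_{\x\in C}(1-E_{\x})\qquad\text{and}\qquad 1-\prod_{\y\in D_i\setminus C}(1-E_{\y}).
\]
Apply both operators to $F$ and expand. Every term contains a factor $E_{\x}E_{\y}$ with $\x\in C$ and $\y\notin C$. Hence
\begin{equation}\label{eq:split}
F=\sum_{\x\in C}\ \sum_{\y\in D_i\setminus C}F_{\x,\y},
\end{equation}
where $F_{\x,\y}(z)$ depends only on the classes of $z_l(\x)$ modulo $\theta_{w_l}(\x,\y)$, $1\leq l\leq g$.

Let $\upsilon_l$ be the uniform distribution on $n$ functions of $Z_{w_l}$ chosen as in (\ref{eq:latin}). Under $\upsilon_l$, every value $z_l(\x)$ is uniform on $A$. If $\eta_l$ covers $(\x,\y)$, then integrating $F_{\x,\y}$ over $z_l$ against $\upsilon_l-\eta_l$ gives zero. So (\ref{eq:split}) implies
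\[
n^g\int F\;d\big((\upsilon_1-\eta_1)\otimes\cdots\otimes(\upsilon_g-\eta_g)\big)=0 .
\]
Expand the product. The term $\upsilon_1\otimes\cdots\otimes\upsilon_g$ contributes $|C|$, since each $I_{\x}$ has mean $n^{-g}$. Every other term contributes a multiple of $p$, because $F$ is integer-valued, each $n\upsilon_l$ has integer weights, and each $n\eta_l$ has weights divisible by $p$. Thus $p$ divides $|C|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unsolvable}]
We find a set $C$ of size prime to $p$ to which Lemma \ref{lem:divisible} applies.

\emph{Step 1: the set $C$.} In each block, choose one bundle below the saturated position. Say that $(i,r,a,b)$ is \emph{noisy in the block} if $(i,a,b)$ is noisy in some cell of this bundle that has $r_i=r$. Let $\Gamma_{ir}$ be the graph on $A$ in which $a$ and $b$ are adjacent when $(i,r,a,b)$ is noisy in fewer than $\varepsilon B$ blocks.

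Suppose that for every $i$ there is an $r_i$ such that all components of $\Gamma_{ir_i}$ have size divisible by $p$. These $h$ graphs have fewer than $hn^2=1/\varepsilon$ edges in total, so there is a block in which none of their edges is noisy. In the cell $(r_1,\ldots,r_h)$ of its chosen bundle, the $i$-th quiet graph contains $\Gamma_{ir_i}$ for every $i$. This contradicts Proposition \ref{prop:cell}.

Hence there is an $i$, fixed from now on, such that every $\Gamma_{ir}$ has a component $C_r$ of size prime to $p$. Identify $D_i$ with $A^k$ and put $C=C_1\times\cdots\times C_k$. Then $p\nmid|C|$, and in particular $C\neq D_i$.

A \emph{pattern} is a triple $(r,a,b)$ with $a\in C_r$ and $b\notin C_r$. A pair $(\x,\y)$ in $D_i\times D_i$ \emph{shows} this pattern if $\x_r=a$ and $\y_r=b$. Every pair in $C\times(D_i\setminus C)$ shows some pattern. There are at most $kn^2$ patterns, and each is noisy in at least $\varepsilon B$ blocks.

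\emph{Step 2: labels.} Let the pattern $(r,a,b)$ be noisy in a block. Choose a cell and a saturated gate $v$ of it that witness this, and let $\mu$ be the corresponding relation $\theta_v$, so that $p$ divides $|\mu|$. On $D_i$, the functions in $Z_v$ depend only on coordinate $r$. The gate $v$ is the $j$-th output of its cell for some $j$. Let $w$ be the gate of the $j$-th tree at the saturated position of the block. Let $\lambda$ be the equivalence relation on $A$ generated by all pairs
\[
\big(w(t;c),\,w(t';c)\big),\qquad t\,\mu\,t',\quad c\text{ any context for }v .
\]
We call $(j,\lambda)$ the \emph{label} of the pattern in this block. There are at most $Mn^n$ possible labels. They have two properties.

\begin{itemize}
\item[(L1)] If $(\x,\y)$ shows the pattern, then $\lambda\subseteq\theta_w(\x,\y)$.
\item[(L2)] For every $a'\in A$, there is a distribution on $Z_w$, with weights that are integer multiples of $p/n$, which covers every pair $(\x,\y)$ in $D_i\times D_i$ with $\x_r=a'$ and $\lambda\subseteq\theta_w(\x,\y)$.
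\end{itemize}

To prove (L1), let $t\,\mu\,t'$. There are two functions in $Z_v$ that agree at $\y$ and take the values $t,t'$ at $\x$. Choose keys in the other cells that realize the context $c$ at $\x$. We obtain two functions in $Z_w$ that agree at $\y$ and take the values $w(t;c)$ and $w(t';c)$ at $\x$. Since $\theta_w(\x,\y)$ is an equivalence relation, it contains $\lambda$.

To prove (L2), fix the keys in the other cells. For each class of $\mu$, use (\ref{eq:latin}) to choose a function in $Z_v$ whose value at $a'$ lies in that class, and give weight $|\mu|/n$ to the resulting function in $Z_w$. Let $(\x,\y)$ be as in (L2), and let $c$ be the context at $\x$. The bijection $w(\,\cdot\,;c)$ maps each class of $\mu$ into a class of $\theta_w(\x,\y)$. Every class of $\theta_w(\x,\y)$ thus receives the weight $|\theta_w(\x,\y)|/n$, as required.

\emph{Step 3: covering all pairs.} We proceed in rounds. A round uses $n$ new blocks, one for each $a'\in A$, and prescribes a label in each. It \emph{removes} every remaining pattern that is noisy in all these blocks and has the prescribed labels there.

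Suppose that at most $\varepsilon B/2$ blocks have been used by the end of the round. Choose its $n$ blocks one after another, uniformly among the unused ones, and choose the labels uniformly. A given remaining pattern is then removed with probability at least $(\varepsilon/(2Mn^n))^n=\delta$. So some choice removes at least a fraction $\delta$ of the remaining patterns. After at most $1+\delta^{-1}\ln(kn^2)$ rounds no pattern remains, and (\ref{eq:B}) justifies the supposition in every round.

In each round, pick one removed pattern and let $r_0$ be its first entry. In the block of this round indexed by $a'$, take the distribution that (L2) provides for the picked pattern and the symbol $a'$. Now let $(\x,\y)$ show any pattern removed in this round, and consider the block indexed by $a'=\x_{r_0}$. There, this pattern has the same label $(j,\lambda)$ as the picked one. Property (L1) gives $\lambda\subseteq\theta_w(\x,\y)$, and (L2) shows that $(\x,\y)$ is covered.

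All pairs in $C\times(D_i\setminus C)$ are therefore covered, by distributions that belong to different blocks. Lemma \ref{lem:divisible} gives $p\mid|C|$, a contradiction.
\end{proof}

\subsection{Consequences for the Alphabet Size}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bound is Proposition \ref{prop:product}. For the upper bound, take $q=q(n)$ and $n_0=n$. By Lemma \ref{lem:receivers} and (\ref{eq:count}), $\mathcal{N}(q,n_0)$ is a multicast network with at most $2q^2+4$ receivers. By Theorem \ref{thm:unsolvable}, it has no solution over $n$ symbols.
\end{proof}

\begin{corollary}
For every $n_0\geq2$, the network $\mathcal{N}(2,n_0)$ has $12$ receivers. It is scalar linearly solvable over every field of size at least $13$, and has no solution over any alphabet of size $n\leq n_0$ with $n\equiv2\pmod4$.
\end{corollary}
\begin{proof}
For $q=2$ we have $e=1$ and $m=4$. Apply (\ref{eq:count}), \cite{Jaggi} and Theorem \ref{thm:unsolvable}.
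\end{proof}

Over a base field of size $b$, vectors of any dimension $L\geq\log_bN$ serve $N$ receivers, so a larger field permits shorter vectors. Other base alphabets need not offer this trade.

\begin{corollary}
Let $b\equiv2\pmod4$ and $N\geq4$. If every multicast network with at most $N$ receivers has a solution whose data units are vectors of $L$ symbols from a base alphabet of size $b$, then $L\geq\frac12\log_2\frac{N-3}{2}$, however large $b$ is.
\end{corollary}
\begin{proof}
Since $q(b^L)\leq2^L$, Theorem \ref{thm:main} gives $N\leq2\cdot4^L+3$.
\end{proof}

\begin{corollary}
As $N\to\infty$, the upper and the lower density of the set $\{n:N^*(n)\geq N\}$ are both $\Theta(1/\log N)$.
\end{corollary}
\begin{proof}
By Theorem \ref{thm:main}, this set contains $\{n:q(n)\geq N\}$ and is contained in $\{n:q(n)\geq\sqrt{(N-3)/2}\}$. The set $\{n:q(n)\geq y\}$ has density $\prod_{p<y}(1-1/p+1/y_p)$, where $y_p$ is the least power of the prime $p$ that is at least $y$. As $\sum_{p<y}1/y_p\leq1$, Mertens' theorem shows that the product is $\Theta(1/\log y)$.
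\end{proof}

\section{Summary}

The number of receivers that an alphabet of size $n$ is guaranteed to serve lies between $q(n)$ and $2q(n)^2+3$, even when arbitrary nonlinear codes are allowed. It tends to infinity along a sequence of sizes exactly when the smallest prime-power factor does. The classical condition that the field be as large as the number of receivers therefore has no counterpart in terms of alphabet size alone. The obstructions conjectured by Euler and MacNeish, which disappear for Latin squares of large order, persist in multicast networks with boundedly many receivers.

Two questions are not settled here. The first is the exact value of $N^*(n)$. In particular, we do not know whether three receivers already exclude every $n\equiv2\pmod4$. The second arises because $\mathcal{N}(q,n_0)$ grows very rapidly with $n_0$. Our results do not decide whether one fixed multicast network can be unsolvable for infinitely many alphabet sizes.

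\appendices

\section{Proof of Lemma \ref{lem:receivers}}\label{app:receivers}

We treat the receivers of types (b) and (c) together. Each is described by a family of \emph{tests} $(U,V)$. In type (b), a test is $(\{u\},\{v\})$ for an arc $(u,v)$. In type (c), $U$ consists of the two arguments of a mixer and $V$ of two of its gates. The receiver observes all signals outside the sets $U$, and the keys of the gates in the sets $V$.

Two different tests $(U,V)$ and $(U',V')$ of one receiver are \emph{separated}: no signal of $U$ belongs to $V'$ or is an argument of a gate in $V'$. In type (c), this holds because different mixers have different arguments, all of which are lines. In type (b), the arcs $(u,v)$ and $(u',v')$ have no common end. If $u$ were a second argument of $v'$, then $u$ would be a subdividing gate. Its only outgoing arc would lead to $v'$, forcing $v=v'$.

\emph{Max-flow.} Every signal has its own source symbol, namely the input itself or the key of the gate. For type (a), route each source symbol through its own signal to the receiver. For types (b) and (c), modify these paths in every test. Match $U$ with $V$, continue the path of each $u\in U$ through its partner $v$ to the receiver, and send the key of $v$ directly. Separation keeps the paths edge-disjoint. For type (d), route $x_{ir}$ through its delivery tree and the gates of Step 5 to root $r$, and send all other source symbols directly.

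\emph{Properties of a solution.} For every $j$, the first $j$ signals depend only on their own $j$ source symbols. The receiver of type (a) shows that they take all $n^j$ values, so this dependence is bijective. This gives (C1). It also shows that every assignment of values to the signals occurs for exactly one message, and that the key of a gate is determined by the values of the gate and its arguments.

Now take a test $(U,V)$. Fix the keys of $V$ and any argument of $V$ outside $U$. Suppose that two different assignments to $U$ give the same values on $V$. Extend them, with these values on $V$, to two assignments to all signals that agree outside $U$. The two corresponding messages have the same keys on $V$. By separation, they also have the same keys on every other $V'$. The receiver cannot distinguish them, which is impossible. This proves (C2) and (C3). Property (C4) restates that the receivers of type (d) can decode. \hfill$\blacksquare$

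\section{Proof of Lemma \ref{lem:loop}}\label{app:loop}

A finite \emph{loop} is a finite set with a product that has an identity element and is bijective in each argument. A \emph{congruence} is an equivalence relation that respects the product. By finiteness, it also respects the two divisions. We use the standard facts that the congruences of a finite loop are uniform and that any two of them permute \cite{Bruck,BS}. Thus, for congruences $\alpha$ and $\beta$, inside a class of the join $\alpha\vee\beta$ every $\alpha$-class meets every $\beta$-class in exactly $|\alpha\wedge\beta|$ elements. It follows that
\begin{equation}\label{eq:join}
|\alpha\vee\beta|=|\alpha||\beta|/|\alpha\wedge\beta|,
\end{equation}
and that averaging over $\alpha$ and then over $\beta$ is the same as averaging over $\alpha\vee\beta$.

Let $w$ apply the function $f$ to the arguments $u$ and $v$. For $a_0,b_0\in A$, the rule
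\[
f(a,b_0)\circ f(a_0,b)=f(a,b)
\]
makes $A$ a loop. The product defined by another pair $(a_1,b_1)$ is expressed in this loop as
\[
(t,t')\longmapsto\big(t/f(a_0,b_1)\big)\circ\big(f(a_1,b_0)\backslash t'\big).
\]
By symmetry, all these loops have the same congruences, which we call the congruences of $f$.

Choose $z_u\in Z_u$ and $z_v\in Z_v$, and let $L_{\x}$ be the loop defined by the pair $(z_u(\x),z_v(\x))$. Saturation gives
\[
Z_w=f(Z_u,z_v)=f(z_u,Z_v)=f(Z_u,Z_v).
\]
So $Z_w$ is closed under the product of $\prod_{\x}L_{\x}$ and contains its identity, and is therefore a loop. By (\ref{eq:latin}), evaluation at $\x$ is a homomorphism from $Z_w$ onto $L_{\x}$. Let $\kappa_{\x}$ be its kernel congruence.

Since $\kappa_{\x}$ and $\kappa_{\y}$ permute, $\theta_w(\x,\y)$ is the congruence that $\kappa_{\x}\vee\kappa_{\y}$ induces on $L_{\x}$. The relation $R_w(\x,\y)$ then induces an isomorphism
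\begin{equation}\label{eq:iso}
L_{\x}/\theta_w(\x,\y)\ \cong\ Z_w/(\kappa_{\x}\vee\kappa_{\y})\ \cong\ L_{\y}/\theta_w(\y,\x).
\end{equation}
This proves (a). Both $E_{\x}E_{\y}$ and $E_{\y}E_{\x}$ average over $\kappa_{\x}\vee\kappa_{\y}$, which proves (c).

By (\ref{eq:join}), the congruences of $f$ whose class size is prime to $p$ are closed under joins. Let $\nu$ be the largest of them. If $p\nmid|\theta_w(\x,\y)|$, then $\nu$ contains both $\theta_w(\x,\y)$ and $\theta_w(\y,\x)$. The isomorphism (\ref{eq:iso}) carries $\nu$ to a congruence of $f$ with the same number of classes. This congruence has class size $|\nu|$, so it equals $\nu$. Hence $\nu$ is compatible with $R_w(\x,\y)$, which proves (b). \hfill$\blacksquare$

\end{document}
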